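# How Much State Does a Polynomial Mixer Need? Exact Threshold and Optimal Rates for Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polynomial Mixer (PoM) replaces attention by a state vector that all tokens share. The universal approximation theorem of Picard and Dufour for PoM networks gives no bound on the size of this state and no error rate. We supply both. Let $S$ be the state dimension summed over all layers, for $n$ tokens of dimension $d$. The least $S$ that gives universality is exactly $1$ in $L^p$ for $p<\infty$, and exactly $(n-1)d$ in the uniform norm, where tokens may be padded with zeros. For even $S\le\lfloor n/2\rfloor d-2$, the optimal $L^p$ error of $\Lambda$-Lipschitz networks on 1-Lipschitz targets is of order $\min(1,nd/\Lambda)^{S/2p}$, with constants that depend on $S$ alone. One mixer attains these bounds, and no choice of depth, width or degree improves on them.

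## 1. Introduction

Attention lets every token read every other token, at a cost quadratic in the sequence length. The Polynomial Mixer of Picard and Dufour [1] has linear cost because its tokens communicate only through one pooled vector. The main theorem of [1], restated in [2], says that the resulting networks, called Polymorphers, approximate every continuous sequence-to-sequence map on a compact set in $L^p$, for $1\le p\le\infty$.

That theorem allows the state to grow without limit, although the small state is what distinguishes PoM from attention. Its proof also follows Yun et al. [3], whose argument discards a set of small measure and so covers only $p<\infty$.

In this paper, we determine what a given amount of state can do. Our contributions are the following:

- ✓ We find the exact state size needed for universality, for every $p$. For $p<\infty$, two blocks of the original architecture and one shared scalar suffice. For $p=\infty$, the threshold is $(n-1)d$, and one explicit quadratic map defeats every smaller state at every depth.
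- ✓ We find the optimal error for even state sizes up to about half this threshold. The rate is sharp simultaneously in $n$, $d$, $p$ and the Lipschitz constant $\Lambda$ of the network. The state size is always even for the degree-two mixers used in [1].
- ✓ For odd state sizes, we find the rate up to powers of $\log\Lambda$, unless $\Lambda$ is exponential in $nd$. In particular, a small fixed error needs $\Lambda=e^{\Omega(nd)}$ with one state coordinate, and only $\Lambda=\Theta(nd)$ with two.

## 2. Related Work

**Universal sequence models.** Yun et al. [3] proved $L^p$ universality of Transformers for $p<\infty$. Kajitsuka and Sato [4] reduced the number of attention layers to one, and Cheng et al. [5] extended this to many other mixing layers. The Sumformer of Alberti et al. [6] computes $\psi(x_i,\sum_j\phi(x_j))$. It approximates equivariant maps uniformly, using a continuous $\phi$ of dimension $\binom{n+d}{d}-1$ or a discontinuous scalar $\phi$. We use the same intermediate form, and our scalar construction for $p<\infty$ is a smoothed version of their idea. Siegel et al. [7] give rates for equivariant models in terms of parameter count. These works do not determine the best error at a fixed state size.

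**Lower bounds on pooled states.** For Deep Sets, Wagstaff et al. [8] showed that latent dimension $n$ is necessary when $d=1$. Dimension $2nd+1$ always suffices [9]. The result closest to our threshold is the Borsuk–Ulam lower bound $(n-1)d$ of Syed, Nambiar and Siegel [10], whose argument adapts to a Polymorpher with one mixer. It uses additivity of the state to move a collision from one value of a token to another. Additivity is lost from the second mixer on, and our proof uses only continuity. For autoencoders, Kvalheim and Sontag [11] showed that topological obstructions can be confined to a set of small measure, and noted that this requires rapidly varying maps. Our rate measures this cost for pooled models.

**Tools.** Additive staircase codes on shifted grids go back to Kolmogorov [12]. Randomly shifted dyadic grids are standard in geometric algorithms [13]. We use two forms of the van Kampen–Flores theorem [14], which we prove by the constraint method of [15]. Inequality (6) below is a continuous analogue of a sumset bound obtained by compression in [16].

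## 3. Polymorphers and Their State

Throughout, $n\ge2$, $N=nd$ and $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. The symbol $|\cdot|$ denotes the maximum norm, and all Lipschitz constants refer to it.

Following [1], a mixer of degree $k$ and dimension $D$ acts on $Y\in\mathbb R^{w\times n}$ by
$$
\mathrm{PoM}(Y)=W_o\big[\sigma(W_sY)\circ H(Y)\mathbf 1^\top\big],\qquad
H(Y)=\sum_{i=1}^n\Big[h(W_1y_i);\dots;\prod_{m=1}^k h(W_my_i)\Big]\in\mathbb R^{kD}.
$$
Here $\sigma$ is the sigmoid and products are entrywise. A block maps $Y$ to $Z+\mathrm{FF}(Z)$, where $Z=Y+\mathrm{PoM}(Y)$ and FF is a tokenwise two-layer network with biases and any number of hidden units.

A *Polymorpher of width* $w\ge d$ pads each token with $w-d$ zeros, adds a learned positional encoding, applies finitely many blocks, and returns the first $d$ coordinates of each token. The model of [1] is the case $w=d$. A mixer is *active* if $W_o\ne0$. The *state size* of a Polymorpher is the sum of $kD$ over its active mixers.

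We assume that $h$ is continuous, and smooth and nonconstant on some open interval. The activation of FF is ReLU or any smooth nonpolynomial function. GELU meets both assumptions.

### 3.1. Theoretical analysis

Our lower bounds use only the following property.

**Proposition 1 (State bottleneck).** *If a Polymorpher $g$ has state size at most $S$, there are a continuous map $\mathcal H:\mathbb R^{d\times n}\to\mathbb R^S$ and maps $\psi_1,\dots,\psi_n$ such that*
$$g(X)_i=\psi_i(x_i,\mathcal H(X)).\tag{1}$$

*Proof.* Let $\mathcal H$ list the states of all active mixers, padded with zeros. A mixer updates token $i$ from that token and its state, and FF updates it from that token alone. Induction over the layers gives (1). ∎

The same proof allows layer normalization and tokenwise modulation. It also applies to the mixer of [2], to stacked Sumformers and to unmasked linear attention.

On a compact set $K$ we use the distance
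$$\|f-g\|_p=\Big(\int_K|f(X)-g(X)|^p\,dX\Big)^{1/p},$$
with the supremum for $p=\infty$. It agrees with the distance $d_p$ of [1] up to a factor $N^{1/p}$.

**Theorem 2 (Universal approximation with minimal state).** *Let $K\subset\mathbb R^{d\times n}$ be compact with nonempty interior. Polymorphers of state size at most $S$ approximate every continuous $f:K\to\mathbb R^{d\times n}$ arbitrarily well in $\|\cdot\|_p$ if and only if*
$$S\ge\begin{cases}1,&1\le p<\infty,\\ (n-1)d,&p=\infty.\end{cases}$$
*At the threshold, two blocks with one active mixer of degree one suffice. The width can be taken to be $d$ for $p<\infty$ and $nd$ for $p=\infty$.*

Our second theorem describes how well a state below the uniform threshold can do. Take $K=Q=[0,1]^{d\times n}$ and define
$$e_p(S,\Lambda)=\sup_f\,\inf_g\|f-g\|_p .$$
The supremum is over 1-Lipschitz $f:Q\to\mathbb R^{d\times n}$. The infimum is over Polymorphers $g$ of state size at most $S$ that are $\Lambda$-Lipschitz on $Q$, of any depth and width.

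**Theorem 3 (Optimal rate).** *Let $S\ge1$ and $q=\lfloor S/2\rfloor$. There are $c_S,C_S>0$, depending only on $S$, such that the following hold for all $n\ge2$, $d\ge1$, $\Lambda\ge1$ and $1\le p\le\infty$.*

1. *We have $e_p(S,\Lambda)\le C_S\min(1,nd/\Lambda)^{q/p}$. Two blocks of width at most $\max(d,S)$ with one active mixer achieve this.*
2. *If $S$ is even and $S\le\lfloor n/2\rfloor d-2$, then $e_p(S,\Lambda)\ge c_S\min(1,nd/\Lambda)^{q/p}$.*
3. *If $S$ is odd and $nd\ge C_S\log(2\Lambda)$, then $e_p(S,\Lambda)\ge c_S\big(\min(1,nd/\Lambda)/\log(2\Lambda)\big)^{q/p}$.*

When $S\le d$ no padding is used, so these bounds also hold within the original architecture.

Both theorems follow from four lemmas, which are proved in the appendices. A *pooled map of size $S$* is a map of the form
$$G(X)_i=\psi_i(\Sigma(X)),\qquad \Sigma(X)=\sum_{j=1}^n\phi_j(x_j),$$
with smooth $\phi_j:\mathbb R^d\to\mathbb R^S$ and $\psi_i:\mathbb R^S\to\mathbb R^d$.

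**Lemma 4 (Realization).** *Let $G$ be a pooled map of size $S=kD$, let $K$ be a cube, and let $\eta>0$. There is a two-block Polymorpher $g$ of width $\max(d,S)$, with one active mixer of degree $k$ and dimension $D$, such that*
$$\sup_K|g-G|+\mathrm{Lip}_K(g-G)<\eta .$$
*If each $\psi_i$ also depends smoothly on $x_i$, the same holds with width $d+S$.*

**Lemma 5 (A hard quadratic map).** *Identify $\mathbb R^{d\times n}$ with $\mathbb R^N$. Let $A=\big(\frac1{a+b}\big)_{a,b=1}^N$ and*
$$f_*(X)=A\big[(AX)\circ(AX)\big].$$
*For every neighborhood $K$ of $0$ there is $\varepsilon_0>0$ such that $\sup_K|f_*-g|\ge\varepsilon_0$ for every $g$ of the form (1) with $\mathcal H$ continuous and $S<(n-1)d$.*

The choice of target matters here. A natural candidate is the cyclic shift $f(X)_i=x_{i+1}$, whose exact computation needs $S\ge(n-1)d$ because $x_1$ and the state then determine $X$. For even $n$, however, the $nd/2$ numbers $x_{2j-1}-\delta x_{2j}$ approximate it uniformly: token $2j-1$ recovers $x_{2j}$ exactly, and every token reads $x_{2j-1}$ up to $O(\delta)$.

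**Lemma 6 (Additive codes).**

*(a) For $p<\infty$, pooled maps of size 1 approximate every continuous $f:Q\to\mathbb R^{d\times n}$ in $\|\cdot\|_p$.*

*(b) Let $f$ be 1-Lipschitz on $Q$, and let $q\ge1$, $\Lambda\ge1$ and $1\le p\le\infty$. Some pooled map $G$ of size $2q$ satisfies $\mathrm{Lip}_Q(G)\le\Lambda/2$ and $\|f-G\|_p\le C_q\min(1,N/\Lambda)^{q/p}$.*

**Lemma 7 (Volume of the error set).** *Let $G:[0,1]^b\to\mathbb R^b$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and constant on the fibers of a continuous map $\mathcal H:[0,1]^b\to\mathbb R^S$. Let $\mu$ be the volume of $\{y:|G(y)-y|\ge1/16\}$.*

*(a) If $S=2q$ and $b\ge S+2$, then $\mu\ge c_S\min(1,b/\Lambda)^q$.*

*(b) If $S=2q+1$ and $b\ge C_S\log(2\Lambda)$, then $\mu\ge c_S\big(\min(1,b/\Lambda)/\log(2\Lambda)\big)^q$.*

*Proof of Theorem 2.* Let $p<\infty$. Extend $f$ continuously to a cube containing $K$. Apply Lemma 6(a) after rescaling this cube, and then Lemma 4. State size $0$ fails, because the first output then depends only on $x_1$ and cannot approximate $x_2$ on a cube inside $K$.

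Let $p=\infty$. We may assume that $f$ is a polynomial. The state
$$\Sigma(X)=(x_1-x_n,\dots,x_{n-1}-x_n)$$
is a sum over tokens, and for each $i$ the input $X$ is a linear function of $(x_i,\Sigma(X))$. The last part of Lemma 4 therefore gives sufficiency, with width $d+(n-1)d=nd$. Necessity follows from Proposition 1 and Lemma 5, with the origin moved to an interior point of $K$. ∎

*Proof of Theorem 3.* Item 1 follows from Lemmas 6(b) and 4. For $S=1$, apply Lemma 4 to the constant map $f(0)$.

For items 2 and 3, take $f(X)_i=x_{n+1-i}$. Put $\nu=\lfloor n/2\rfloor$ and $b=\nu d\ge N/3$. Freeze the first $n-\nu$ tokens and let $y\in[0,1]^b$ list the others. The first $\nu$ outputs of $g$, in reverse order, form a $\Lambda$-Lipschitz map $G(y)$. By Proposition 1, it depends on $y$ only through the state. Moreover $|g-f|\ge|G(y)-y|$.

Apply Lemma 7 and integrate over the frozen tokens. This gives $\|f-g\|_p\ge\mu_0^{1/p}/16$, where $\mu_0$ is the lower bound in the lemma. The constant is independent of $p$, since $c^{1/p}\ge c$ for $0<c\le1$. ∎

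## 4. Discussion

Uniform universality of Polymorphers is governed by the total state size. A stack of $m$ blocks with degree two and $D=2d$ has state size $4md$, so it is not uniformly universal on more than $4m+1$ tokens of dimension $d$, however large its feed-forward layers are. For the 28 blocks of the XL model in [1], viewed as a map on its 1152-dimensional tokens, this applies from $n=114$ on. In $L^p$ a small state suffices, and each pair of state coordinates contributes a factor $(nd/\Lambda)^{1/p}$ to the optimal error.

These results concern expressivity. The bound $\Lambda$ applies to the input-output map, and we do not bound the weights or the number of hidden units. Three questions remain open here. The first is whether uniform universality holds at width exactly $d$, as stated in [1]: our lower bound covers this case, but our construction uses padding. The second is the sharp rate for $\lfloor n/2\rfloor d-2<S<(n-1)d$. The third is the sharp rate for odd $S$.

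## A. Proof of Lemma 4

Two-layer networks with a smooth nonpolynomial activation approximate every smooth map in $C^1$ on compact sets [17, Theorem 4.1]. Replacing each ridge function by a fine piecewise linear interpolant gives a ReLU network. Hence, for every allowed activation, $\mathrm{id}+\mathrm{FF}$ approximates any smooth map $\mathbb R^w\to\mathbb R^w$ on a box in the norm $\sup+\mathrm{Lip}$. We first build the network with smooth tokenwise maps in place of $\mathrm{id}+\mathrm{FF}$.

Set $W_o=0$ in the first block. In the second block, let $W_1,\dots,W_k$ select consecutive groups of $D$ among the first $S$ coordinates. The feature map of this mixer is
$$\Phi(z)=\Big[h(z^{(1)});\dots;\prod_{m=1}^kh(z^{(m)})\Big],\qquad z=(z^{(1)},\dots,z^{(k)})\in\mathbb R^S .$$
There is an open interval $J$ on which $h$ is smooth and $hh'\ne0$. On $J^S$, the Jacobian of $\Phi$ is triangular with nonzero diagonal. Thus $\Phi$ is a diffeomorphism from some open ball onto an open set. Choose distinct points $a_1,\dots,a_n$ in this ball, and $\rho>0$ so small that the compact sets $a_i+\rho\Sigma(K)$ are disjoint. For small $\theta>0$, put
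$$z_i(x)=\Phi^{-1}\big(\Phi(a_i)+\theta\phi_i(x)\big).$$
As $\theta\to0$, the map $z_i$ tends to the constant $a_i$ in $C^1$ on bounded sets.

Choose the positional encoding so that the $n$ token ranges are disjoint. One smooth tokenwise map then sends token $i$ to $z_i(x_i)$, padded with zeros. The state of the second mixer is $a+\theta\Sigma(X)$, where $a=\sum_i\Phi(a_i)$.

Take $W_s=0$, so that every gate equals $1/2$. Let $W_o$ be $2\rho/\theta$ times the inclusion $\mathbb R^S\subset\mathbb R^w$. After the mixer, token $i$ is
$$z_i(x_i)+\rho\Sigma(X)+\rho a/\theta .$$
Choose a smooth $\Psi$, independent of $\theta$, with $\Psi(a_i+\rho s)=\psi_i(s)$ for all $i$ and all $s$ near $\Sigma(K)$. Let the last tokenwise map be $\Psi(\,\cdot-\rho a/\theta)$. The output $\Psi(z_i(x_i)+\rho\Sigma(X))$ tends to $G(X)_i$ in $C^1$ as $\theta\to0$.

Fix a small $\theta$ and replace the first tokenwise map by a network. The subsequent maps are smooth near its range, so by the chain rule the output changes arbitrarily little in $\sup+\mathrm{Lip}$. Then replace the last tokenwise map. Its input is now a fixed Lipschitz map with bounded range, so the same conclusion holds.

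If $\psi_i$ depends on $x_i$, keep $x_i$ in $d$ further coordinates that the mixer ignores, and pass them to $\Psi$. ∎

## B. Proof of Lemma 5

We use the Borsuk–Ulam theorem [14]: a continuous map from an $m$-sphere to $\mathbb R^{m'}$, with $m'\le m$, identifies two antipodal points. We construct a sphere of inputs on which every antipodal pair shares a token at which the two target values differ.

Let $\Gamma(Y,z)=A[(AY)\circ(Az)]$, so that
$$f_*(Y+z)-f_*(Y-z)=4\Gamma(Y,z).\tag{2}$$

**Step 1: surjectivity.** Suppose that $z\ne0$ vanishes on a set $T$ of coordinates. We claim that $Y\mapsto\Gamma(Y,z)|_T$ maps onto $\mathbb R^T$.

By the Cauchy determinant formula, every square submatrix of $A$ is invertible. Let $z$ have $s$ nonzero entries. Then $Az$ has at most $s-1$ zero entries, since otherwise an $s\times s$ submatrix would be singular. So $Az$ has at least $N-s+1>|T|$ nonzero entries. Since $A$ is invertible, $(AY)\circ(Az)$ ranges over all vectors supported on these entries. Any $|T|$ columns of $A$, restricted to the rows in $T$, span $\mathbb R^T$. This proves the claim.

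**Step 2: the differences.** Let
$$\mathbb S=\{u=(u_1,\dots,u_{n-1})\in(\mathbb R^d)^{n-1}:\ \max_i|u_i|=1\}.$$
This is a sphere of dimension $(n-1)d-1$. Put $u_n=0$ and $I(u)=\{i:|u_i|=1\}$, which is nonempty. Define $z(u)\in\mathbb R^{d\times n}$ by
$$z_1=0,\qquad z_{i+1}=(1-|u_{i+1}|)\,u_i\quad(1\le i<n).$$
The map $z$ is continuous and odd, and $z_i(u)=0$ for every $i\in I(u)$. Also $z(u)\ne0$, because $z_{i+1}(u)\ne0$ for $i=\max I(u)$.

**Step 3: the midpoints.** Consider the convex sets
$$C(u)=\{Y:\ |\Gamma(Y,z(u))_i-u_i|<1/2\ \text{ for all } i\in I(u)\}.$$
They are nonempty by Steps 1 and 2, and $C(-u)=C(u)$. If $Y\in C(u)$, then $Y\in C(u')$ for all $u'$ near $u$, because $I(u')\subset I(u)$ and the inequalities are strict. A partition of unity therefore gives a continuous map $Y$ with $Y(u)\in C(u)$. Replacing it by $(Y(u)+Y(-u))/2$ makes it even.

**Step 4: the collision.** Choose $t>0$ so that $X(u)=t(Y(u)+z(u))$ lies in $K$ for all $u$. This choice does not depend on $g$. If $S<(n-1)d$, Borsuk–Ulam gives $u$ with $\mathcal H(X(u))=\mathcal H(X(-u))$.

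Take $i\in I(u)$. Since $z_i(u)=0$, the inputs $X(u)$ and $X(-u)$ have the same $i$-th token. By (1), their $i$-th outputs under $g$ agree. By (2), their $i$-th outputs under $f_*$ differ by
$$4t^2|\Gamma(Y(u),z(u))_i|\ge2t^2 .$$
The lemma follows with $\varepsilon_0=t^2$. ∎

## C. Proof of Lemma 6

Write $X_1,\dots,X_N$ for the scalar entries of $X$. Fix $\delta\in(0,1/4)$ and a shift $\xi\in[0,1]$. For $l\ge1$, the grid $\xi+2^{-l}\mathbb Z$, used in each coordinate, cuts $Q$ into *cells of level $l$*. A real number lies in a *gap of level $l$* if its distance to this grid is less than $\delta2^{-l}$.

Choose a smooth $s_l:\mathbb R\to\mathbb R$ equal to $\lfloor2^l(x-\xi)\rfloor$ outside these gaps, and set
$$c_l(X)=\sum_{j=1}^N(2^l+1)^j\,s_l(X_j).$$
On $[0,1]$ the floor takes at most $2^l+1$ consecutive values. Hence, when no entry of $X$ lies in a gap of level $l$, the number $c_l(X)$ is an integer that identifies the cell of $X$.

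**Proof of (a).** Choose a smooth map $\psi$, bounded by $\sup|f|$, that sends each of these integers to the value of $f$ at a point of the corresponding cell. Outside a set of volume at most $2N\delta$, the error of $\psi\circ c_l$ is at most the oscillation of $f$ on a cell. Take $l$ large and $\delta$ small. ∎

**Proof of (b).** The constant map $f(0)$ has error at most $1$, which settles $p=\infty$. Let $p<\infty$ and fix a number of levels $L$. Each pair of state coordinates will hold an approximate location of $X$ and a bound on its uncertainty.

**Step 1: the uncertainty.** Define
$$v_0(x)=\max\Big\{2^{-L},\ \max_{1\le l\le L}\big(2^{1-l}-\delta^{-1}\mathrm{dist}(x,2^{-l}\mathbb Z)\big)\Big\}.$$
Mollifying and adding a small constant gives a smooth $\delta^{-1}$-Lipschitz function $v$ with $v_0<v\le2v_0$. Put
$$U(X)=\Big(\sum_{j=1}^Nv(X_j-\xi)^N\Big)^{1/N}.$$
Since $N^{1/N}\le2$, the function $U$ is $2/\delta$-Lipschitz, and
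$$2^{-L}\le\max_jv_0(X_j-\xi)<U(X)\le4\max_jv_0(X_j-\xi).$$
In particular, if $U(X)\le2^{-l}$, then no entry of $X$ lies in a gap of level at most $l$.

Now suppose that $U(X)>4\cdot2^{-l}$, with $1\le l\le L$. Then some entry is within $2\delta2^{-i}$ of the grid of some level $i\le l$. For uniformly random $\xi$, each of these $Nl$ events has probability at most $4\delta$. Thus, for every $X$,
$$\Pr_\xi\big[U(X)>4\cdot2^{-l}\big]\le4N\delta l.\tag{3}$$

**Step 2: the location.** Let $R$ bound all the $|c_l|$, $l\le L$, on $Q$. Choose $\theta\in(0,1)$ with $2R\theta/(1-\theta)\le1/2$, and set $c=\sum_{l=1}^L\theta^lc_l$.

Suppose that $U(X),U(X')\le2^{-l}$ and that $X,X'$ lie in different cells of level $l$. If $i\le l$ is the first level at which their cells differ, then
$$|c(X)-c(X')|\ge\theta^i-2R\sum_{j>i}\theta^j\ge\theta^L/2 .$$
So the images under $c$ of the sets $\{U\le2^{-l}\}\cap(\text{cell of level }l)$ are at positive distance from one another. Choose a smooth map on $\mathbb R$ that is constant near each image, and equal there to the value of $f$ at a point of that cell. Its composition $F_l$ with $c$ satisfies
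$$|F_l-f|\le2^{-l}\quad\text{and}\quad\nabla F_l=0\qquad\text{on }\{U\le2^{-l}\}.\tag{4}$$
Set $F_0=f(0)$. It has both properties on all of $Q$.

**Step 3: combining $q$ shifts.** Take shifts $\xi_1,\dots,\xi_q$, and write $U_a$, $c^{(a)}$ and $F_{a,l}$ for the objects built from $\xi_a$. The state is
$$\Sigma=\big(U_a^N,\ c^{(a)}\big)_{a\le q}\in\mathbb R^{2q}.$$
It is a sum of smooth functions of single tokens. Put $U_*=\min_aU_a$.

Fix smooth $\alpha,\beta:\mathbb R\to[0,1]$ such that $\alpha=1$ on $(-\infty,\frac12]$, $\alpha=0$ on $[1,\infty)$, $\beta=0$ on $(-\infty,\frac18]$ and $\beta=1$ on $[\frac14,\infty)$. For $1\le l\le L$, define
$$\omega_{a,0}=\prod_{a'}\beta(U_{a'}),\qquad \omega_{a,l}=\alpha(2^lU_a)\prod_{a'}\beta(2^lU_{a'}),\qquad G=\frac{\sum_{a}\sum_{l=0}^L\omega_{a,l}F_{a,l}}{\sum_{a}\sum_{l=0}^L\omega_{a,l}}.$$
The denominator is at least $1$. Indeed, if $U_*\ge1/4$, then $\omega_{a,0}=1$. Otherwise $2^lU_*\in[\frac14,\frac12)$ for some $1\le l\le L$, and $\omega_{a,l}=1$ for a minimizing $a$. Thus $G$ is a function of $\Sigma$ that is smooth near $\Sigma(Q)$, and it extends to a pooled map of size $2q$.

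Fix $X$, and call $(a,l)$ *used* if $\omega_{a,l}(X)>0$. A used pair satisfies $2^{-l}<8U_*$. If $l\ge1$, it also satisfies $U_*\le U_a<2^{-l}$. So there are at most $4q$ used pairs, and (4) applies to each. With $\epsilon(X)=\min(1,8U_*)$, every used pair satisfies
$$|F_{a,l}-f|\le\epsilon\le8\cdot2^{-l}.$$
It follows that $|G-f|\le\epsilon$ and $|F_{a,l}-G|\le16\cdot2^{-l}$.

The weights of unused pairs have zero derivative, because $\alpha$ and $\beta$ are nonnegative. Using (4), we obtain
$$\nabla G=\frac{\sum_{\text{used}}(F_{a,l}-G)\,\nabla\omega_{a,l}}{\sum_{a,l}\omega_{a,l}} .$$
Each $\omega_{a,l}$ is $O(q2^l/\delta)$-Lipschitz, so the factors $2^l$ and $2^{-l}$ cancel. Therefore
$$\mathrm{Lip}_Q(G)\le C_0q^2/\delta\tag{5}$$
for an absolute constant $C_0$, whatever the shifts, $N$ and $L$.

**Step 4: the error.** Considering the least $l\ge1$ with $U_*>4\cdot2^{-l}$ shows that
$$\epsilon\le32\cdot2^{-L}+64\sum_{l=1}^L2^{-l}\,\mathbf 1\big[U_*>4\cdot2^{-l}\big].$$
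Draw the shifts independently and uniformly. By (3), the $l$-th event has probability at most $(4N\delta l)^q$. Minkowski's inequality, applied jointly in the shifts and $X$, shows that some choice of shifts gives
$$\|f-G\|_p\le32\cdot2^{-L}+64\,(N\delta)^{q/p}\sum_{l\ge1}2^{-l}(4l)^q .$$
If $\Lambda>4C_0q^2N$, take $\delta=2C_0q^2/\Lambda$ and $L$ large. Together with (5), this proves (b). Otherwise the constant map $f(0)$ proves (b), after enlarging $C_q$. ∎

## D. Proof of Lemma 7

In this appendix, constants depend only on $S$. Put
$$B=\{y:|G(y)-y|\ge1/8\},\qquad r=\min\Big(\frac1{32\Lambda},\frac1b\Big).$$
Let $B_r$ be the closed $r$-neighborhood of $B$ in $[0,1]^b$. On $B_r$ the error is at least $1/8-(\Lambda+1)r\ge1/16$, so $\mu\ge\mathrm{vol}(B_r)$. We show that $B$ meets many axis-parallel $q$-planes, and that this makes $B_r$ large.

**Step 1: from planes to volume.** For $T\subset\{1,\dots,b\}$, let $B^T$ be the set of points of the cube that can be moved into $B$ by changing only coordinates in $T$. We claim that
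$$(1+r)^b\,\mathrm{vol}(B_r)\ge\sum_Tr^{|T|}\,\mathrm{vol}(B^T).\tag{6}$$
If a nonempty compact subset of $[0,1]$ has measure $a$, its $r$-neighborhood in $[0,1]$ has measure at least $\min(1,a+r)\ge(a+r)/(1+r)$. Let $\mathcal N_j$ thicken a subset of the cube by $r$ in coordinate $j$. By Fubini, every compact $E$ satisfies
$$(1+r)\,\mathrm{vol}(\mathcal N_jE)\ge\mathrm{vol}(E)+r\,\mathrm{vol}(E^{\{j\}}).$$
We have $B_r=\mathcal N_1\cdots\mathcal N_bB$, and operations in different coordinates commute. Applying the last inequality once per coordinate proves (6).

Let $\pi$ be the average of $\mathrm{vol}(B^T)$ over all $T$ of size $q$. Since $(1+r)^b\le e$, we obtain
$$\mu\ge e^{-1}\binom bq r^q\pi\ge c\,\min(1,b/\Lambda)^q\,\pi.\tag{7}$$

**Step 2: from small cubes to planes.** Let $q\le M\le b$. Choose $M$ coordinates uniformly at random. Let each range over $[\xi_j,\xi_j+\frac12]$, with independent uniform $\xi_j\in[0,\frac12]$. Fix the other coordinates at independent uniform values in $[0,1]$. This gives a random $M$-dimensional cube of side $1/2$. Call one of its faces *bad* if it meets $B$.

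A uniformly chosen $q$-face of this random cube has a uniform set of free coordinates, and its fixed coordinates are independent and uniform in $[0,1]$. The expected fraction of bad $q$-faces is therefore at most $\pi$. It remains to bound from below the fraction $\rho$ of bad $q$-faces in an arbitrary such cube.

**Step 3: even state size.** Let $S=2q$ and $M=2q+2$. Identify the small cube with $[0,1]^M$, and let $Z$ be the union of its $q$-faces. For $z$ in the $(2q+1)$-sphere $\partial[-1,1]^M$, let $z^+$ and $z^-$ be its positive and negative parts. Borsuk–Ulam, applied to $z\mapsto(\mathcal H(z^+),\mathrm{dist}(z^+,Z))$, gives $z$ with
$$\mathcal H(z^+)=\mathcal H(z^-),\qquad\mathrm{dist}(z^+,Z)=\mathrm{dist}(z^-,Z).$$
Some entry of $z$ is $\pm1$, so $z^+$ and $z^-$ have at most $2q+1$ entries in $(0,1)$ between them. One of the two points has at most $q$ such entries and lies in $Z$. Hence both lie in $Z$.

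In the original scale these points are at distance $1/2$, and $G$ takes the same value at both. One of them therefore lies in $B$. The cube has $3^M$ faces in all, so $\rho\ge3^{-M}$. With (7), this proves (a).

**Step 4: a collision for odd state size.** Let $S=2q+1$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^{2q+4}$. We claim that for every continuous $\Theta:\Delta\to\mathbb R^{2q+1}$ there are disjoint faces $\tau,\tau'$, of dimensions $q$ and $q+1$, whose images meet.

Let $\lambda(t)$ be the $(q+2)$-th largest of $t_1,\dots,t_{2q+3}$. The set $\{z:\sum_jz_j=0,\ \sum_j|z_j|=2\}$ is a $(2q+2)$-sphere on which $z^\pm\in\Delta$. Borsuk–Ulam gives $z$ with $\Theta(z^+)=\Theta(z^-)$ and $\lambda(z^+)=\lambda(z^-)$. The supports of $z^+$ and $z^-$ are disjoint, so $\lambda$ vanishes at one of them, and hence at both. Each support thus contains at most $q+1$ of the first $2q+3$ indices, and at most one contains the last index. Enlarging the supports if necessary gives $\tau$ and $\tau'$.

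**Step 5: a random copy of $\Delta$.** Rescale the small cube to $[-1,1]^M$. Keep the corresponding $M$ coordinates of $G$ and rescale them in the same way. The resulting map $\tilde G$ is $\Lambda$-Lipschitz, and $|\tilde G(a)-a|<1/2$ on every face that is not bad.

Let $V$ be an $M\times(2q+4)$ matrix of independent standard Gaussians. For a $j$-dimensional face $\tau$ of $\Delta$, let $\mathcal F(\tau)$ be the family of cube faces with centers $\mathrm{sign}(Vt)\in\{-1,0,1\}^M$, for $t\in\tau$. It has three properties.

- Almost surely all minors of $V$ are nonzero. Then $Vt$ has at most $j$ zero entries, so the faces in $\mathcal F(\tau)$ have dimension at most $j$.
- It has at most $CM^j$ members, by the usual count of faces in an arrangement of $M$ hyperplanes in $\mathbb R^j$.
- It depends only on the columns of $V$ indexed by $\tau$, and its law is invariant under signed permutations of the $M$ coordinates.

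Let $\ell(t)$ be $Vt/\gamma$ with every entry clipped to $[-1,1]$. Each $t_0\in\tau$ has a neighborhood that $\ell$ maps into the face with center $\mathrm{sign}(Vt_0)$ for all small $\gamma>0$. By compactness, for small $\gamma$ we have $\ell(\tau)\subset\bigcup\mathcal F(\tau)$ for every $\tau$.

Apply Step 4 to $\mathcal H\circ\ell$. Almost surely, some pair of disjoint faces $\tau,\tau'$ of dimensions $q,q+1$ satisfies
$$\tilde G(F)\cap\tilde G(F')\ne\emptyset\quad\text{for some }F\in\mathcal F(\tau),\ F'\in\mathcal F(\tau').\tag{8}$$

**Step 6: counting.** Fix such a pair $\tau,\tau'$ and condition on the columns indexed by $\tau'$. Since $\tilde G$ is $\Lambda$-Lipschitz, the set $\tilde G(\bigcup\mathcal F(\tau'))$ has a $\frac12$-net with at most $C(M\Lambda)^{q+1}$ points. If (8) holds, then $F$ is bad or lies at distance less than $1$ from a net point. We bound the fraction of $i$-faces of each kind, for $i\le q$.

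At most a fraction $\rho$ of the $i$-faces is bad, because every $q$-face containing a bad face is bad. If an $i$-face lies at distance less than $1$ from a given point, that point determines the signs of its $M-i$ fixed coordinates. This holds for at most a fraction $2^{q-M}$ of the $i$-faces.

The family $\mathcal F(\tau)$ is independent of the conditioning and has at most $CM^q$ members. By symmetry, all faces of a given dimension belong to it with the same probability. A union bound over faces, and then over the boundedly many pairs $\tau,\tau'$, gives
$$1\le CM^q\big(\rho+(M\Lambda)^{q+1}2^{-M}\big).$$
Take $M=\lceil C'\log(2\Lambda)\rceil$, with $C'$ so large that $M>q$ and the second term contributes at most $1/2$. The hypothesis of (b) ensures $M\le b$. Then $\rho\ge cM^{-q}$ for every small cube, so $\pi\ge c(\log(2\Lambda))^{-q}$. With (7), this proves (b). ∎
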